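# ON THE DEGREE OF POLYNOMIAL SCALARIZATIONS LOCALIZING PARETO SOLUTIONS

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine the worst-case degree of a monotone polynomial scalarization certifying that a given convex set contains a weak Pareto solution of a problem with $m\ge2$ criteria. No concavity is assumed. Suppose that the criteria differ by at most $1$ from their values at some point of the set, and that every point outside the set loses at least $\varepsilon$ in one of them. Then the degree is of order $\varepsilon^{-1/2}\log m$, and it is asymptotic to $\log m/\operatorname{arcosh}(1+2\varepsilon)$ as $m\to\infty$, uniformly in $\varepsilon\in(0,1]$. For criteria with values in $\{0,\dots,n\}$, polynomials increasing on the integer lattice give a necessary and sufficient condition for the set to contain a Pareto solution, and the optimal degree is of order $\min\{n,\sqrt{n\log m}\}$. Without a positive margin $\varepsilon$, even real-analytic monotone scalarizations can fail.

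2020 *Mathematics Subject Classification*: 90C29, 90C26, 41A17, 41A29.
*Key words and phrases*: Pareto solutions, localization, nonlinear scalarization, monotone polynomials.

## 1. Introduction

This paper determines how far from linear a polynomial scalarization must be in order to locate Pareto solutions of nonconvex problems. Drwalewska and Gajek [6] gave a condition on a scalarized function $\varphi\circ g$ which guarantees that a convex set $V$ contains a weak Pareto maximum of $g$. They showed that with linear $\varphi$ the condition is necessary for concave $g$ but not in general, and asked which other pairings of $g$ and $\varphi$ make it necessary.

If corners are allowed, the function $\varphi(y)=\min_i(y_i-g_i(v))$ works for every weak Pareto maximum $v$ (see [3], [8]). We study the polynomials, which form a hierarchy starting with the linear case. Using degree $d$ means scalarizing linearly the products of at most $d$ criteria. When the criteria are expected values, $d$ is also the number of independent observations needed to estimate $\varphi\circ g$ without bias under an unknown distribution (cf. [9]).

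Throughout, $m\ge2$, $K=\mathbb R^m_+$, $K^0$ is the interior of $K$, and $y\le y'$ means $y'-y\in K$. We write $\mathbf 1=(1,\dots,1)$, $e_i$ for the unit vectors and $\|\cdot\|$ for the maximum norm. The letters $c,C$ denote positive absolute constants, which may change from line to line.

A *problem* is a triple $(\Omega,V,g)$ in which

- $\Omega$ is a subset of a real Hausdorff locally convex space;
- $V\subseteq\Omega$ is nonempty, convex and sequentially compact, and $\overline{\Omega\setminus V}\subseteq\Omega$;
- $g:\Omega\to\mathbb R^m$ has upper semicontinuous components.

A point $v\in\Omega$ is a *weak P-maximum* if no $x\in\Omega$ satisfies $g(x)-g(v)\in K^0$. It is a *P-maximum* if no $x\in\Omega$ satisfies $g(x)-g(v)\in K\setminus\{0\}$.

For $F:\Omega\to\mathbb R$, the condition of [6] reads

$$\forall x\in\Omega\setminus V\ \ \exists v\in V,\ t\in(0,1]:\quad x_t:=x+t(v-x)\in\Omega\ \text{ and }\ F(x_t)\ge F(x).\tag{1}$$

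In [6] the last inequality is written as $F(x_t)-F(x)\ge\langle x',x_t-x\rangle$ for some functional $x'$ nonnegative on $V-x$. This is equivalent, because $x'=0$ is allowed.

We call $\varphi:\mathbb R^m\to\mathbb R$ a *certificate* for the problem if

- $\varphi(y)\le\varphi(y')$ whenever $y,y'\in g(\Omega)$ and $y\le y'$, with strict inequality if $y'-y\in K^0$;
- $\varphi\circ g$ is upper semicontinuous and satisfies (1).

By [6], the existence of a certificate implies that $V$ contains a weak P-maximum.

The problem has *margin* $\varepsilon\in(0,1]$ if there is $v\in V$ such that

$$\|g(x)-g(v)\|\le1\ \ (x\in\Omega),\qquad \min_i\,(g_i(x)-g_i(v))\le-\varepsilon\ \ (x\in\Omega\setminus V).\tag{2}$$

The first requirement fixes the scale. The second holds for some $\varepsilon>0$ whenever $\Omega$ is compact, $g$ is continuous, $v$ is a P-maximum and $V$ is a neighbourhood of $g^{-1}(g(v))$ in $\Omega$. Let $d(m,\varepsilon)$ be the least $d$ such that every problem with $m$ criteria and margin $\varepsilon$ has a polynomial certificate of total degree at most $d$.

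The closest earlier work uses sums of $p$th powers; see Gearhart [7], Li [11] and, for integer programs, [12]. Exponential smoothing of the minimum [13] is an analytic counterpart. If $g(v)=0$, the polynomial $-\sum_i(1-y_i)^p$ is a certificate as soon as $(1+\varepsilon)^p\ge m$. This gives a degree of order $\varepsilon^{-1}\log m$. We know of no earlier determination of the optimal degree.

Our main result, Theorem 3.1, shows that $d(m,\varepsilon)$ is of order $\varepsilon^{-1/2}\log m$ for all $m\ge2$ and $0<\varepsilon\le1$. More precisely, as $m\to\infty$,

$$d(m,\varepsilon)=\frac{\log m+O(\log\log m)}{\operatorname{arcosh}(1+2\varepsilon)}\qquad\text{uniformly in }\varepsilon .$$

The upper bound is attained by an explicit sum of increasing polynomials of one variable. The lower bound holds for all polynomial certificates, so mixed products of criteria cannot improve even the leading constant.

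Theorem 3.2 treats criteria with values in $\{0,\dots,n\}$. It gives a necessary and sufficient condition for $V$ to contain a P-maximum, with degree of the optimal order $\min\{n,\sqrt{n\log m}\}$. Corollary 3.3 shows that, up to a logarithm, the rate $\varepsilon^{-1/2}$ persists for every finite-dimensional closed convex cone with interior, other than a half-space or the whole space.

Several tools are borrowed. The upper bounds use Jackson's kernel and, in the integer case, the device of prescribing the first few zeros, as in [10]. The order $\sqrt{n\log m}$ also occurs for small-error approximation in [4]. A square-root gain from Chebyshev polynomials appears for convex bodies in [1]. Averaging over a discrete cube and then applying Markov's inequality comes from [14] and [15]. These lower-bound methods need a bounded polynomial, whereas a certificate is subject only to order conditions. The main new step, Lemma 2.6, derives growth estimates from monotonicity alone.

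For problems without a margin we prove two obstructions to analytic scalarization (Proposition 3.6), but we do not characterize the problems having a polynomial certificate. The exact second term in the formula for $d(m,\varepsilon)$ also remains open.

## 2. Preliminary notions and results

We need three known results.

**Theorem 2.1** (see [6, Theorem 3.1 and Remark 3.2]). *Let $\Omega$ and $V$ be as in the definition of a problem. If $F:\Omega\to\mathbb R$ is upper semicontinuous and satisfies* (1), *then $F$ attains its maximum over $\Omega$ at a point of $V$.*

Our lower bounds use this only for compact $\Omega\subset\mathbb R^m$. In that case it suffices to consider a maximizer nearest to $V$.

**Theorem 2.2** (Markov and Chebyshev; see [16]). *Let $p$ be a real polynomial of degree at most $d$ with $|p|\le1$ on $[0,1]$. Then $|p'|\le2d^2$ on $[0,1]$, and $|p(-s)|\le\cosh\big(d\operatorname{arcosh}(1+2s)\big)$ for $s\ge0$.*

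**Theorem 2.3** (Coppersmith and Rivlin [5]). *There is an absolute constant $C_0\ge1$ with the following property. Let $d,R$ be positive integers with $2d\le R$. If a real polynomial $p$ of degree at most $d$ satisfies $|p(k/R)|\le1$ for $k=0,\dots,R$, then $|p|\le C_0\exp(C_0d^2/R)$ on $[0,1]$.*

Put $\theta(s)=\operatorname{arcosh}(1+2s)=2\operatorname{arsinh}\sqrt s$. Then $\sqrt s\le\theta(s)\le2\sqrt s$ for $0\le s\le1$. Let $G_\delta=\delta\mathbb Z$ for $\delta>0$, and $G_0=\mathbb R$.

Suppose that $\delta=0$ or $1/\delta\in\mathbb N$, and that $2d\delta\le1$. If $\deg p\le d$ and $|p|\le M$ on $G_\delta\cap[0,1]$, the last two theorems give

$$|p(-s)|\le\kappa M e^{d\theta(s)}\le\kappa Me^{2d\sqrt s}\qquad(0\le s\le1),\tag{3}$$

where $\kappa=1$ if $\delta=0$, and $\kappa=C_0\exp(C_0d^2\delta)$ otherwise.

For odd $N\ge1$, let $S_N$ be the polynomial of degree $(N-1)/2$ defined by $S_N(\sin^2\alpha)=\sin N\alpha/\sin\alpha$. It satisfies

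$$S_N(0)=N,\qquad S_N(t)^2\le\min\{N^2,1/t\}\ \ (0<t\le1),\qquad S_N(-\sinh^2\gamma)=\frac{\sinh N\gamma}{\sinh\gamma}.\tag{4}$$

The next lemma estimates a polynomial in a gap from its values on both sides.

**Lemma 2.4.** *Let $b\ge d\ge1$, $0<\rho\le1/4$, $\delta\ge0$ and $288b\delta\le\sqrt\rho$. Let $p$ be a polynomial of degree at most $d$ such that*

$$|p(t)|\le e^{b\sqrt{|t|}}\qquad\text{for } t\in G_\delta,\ \rho\le|t|\le1/2.$$

*Then $|p(z)|\le6e^{48b\sqrt\rho}$ for all complex $z$ with $|z|\le\rho$.*

*Proof.* We have $\delta\le1/(576d)$. Hence $G_\delta\cap[1/4,1/2]$ contains $d+1$ equally spaced points with spacing $h\ge1/(16d)$. Lagrange interpolation at these points gives, for $|z|\le1$,

$$|p(z)|\le e^b\sum_{k=0}^d\frac{(3/2)^d}{h^d\,k!\,(d-k)!}=\frac{3^de^b}{h^d\,d!}\le(48e)^de^b\le e^{6b}.\tag{5}$$

Using the principal square root, define

$$H(z)=\frac1\rho\int_\rho^{2\rho}\operatorname{Re}\big(\sqrt{s-z}+\sqrt{s+z}\,\big)\,ds .$$

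This function is continuous on $\mathbb C$ and harmonic outside $E=\{x\in\mathbb R:|x|\ge\rho\}$. It has three further properties.

1° $H(z)\ge\sqrt{|z|/2}$. Indeed, both real parts are nonnegative, and one of $s\pm z$ lies in the right half-plane and has modulus at least $|z|$.

2° $H(z)\le2\sqrt{3\rho}\le4\sqrt\rho$ for $|z|\le\rho$.

3° $H$ is Lipschitz with constant $3/\sqrt\rho$. Indeed, off the real axis,

$$|\nabla H(z)|\le\frac1{2\rho}\int_\rho^{2\rho}\big(|s-z|^{-1/2}+|s+z|^{-1/2}\big)\,ds\le\frac{2\sqrt2}{\sqrt\rho}.$$

Put $W(z)=|p(z)|e^{-12bH(z)}$ and $M=\max_{|z|\le1}W(z)$. By 2°, it suffices to prove that $M\le6$.

Assume that $M>1$. By (5) and 1°, we have $W\le1$ for $1/2\le|z|\le1$. The function $\log W$ is subharmonic on $\{|z|<1/2\}\setminus E$. Therefore $M=W(x)$ for some real $x$ with $\rho\le|x|\le1/2$. By the hypothesis and 1°, $W(t)\le1$ for all $t\in G_\delta$ with $\rho\le|t|\le1/2$. For $\delta=0$ this is a contradiction.

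For $\delta>0$, choose such a point $t$ with $|t-x|\le\delta$. The disc $|z-x|\le8\delta$ lies in the unit disc. On it, 3° gives $12b|H(z)-H(x)|\le1$, and hence $|p(z)|\le3|p(x)|$. Cauchy's estimates yield

$$|p(t)-p(x)|\le3|p(x)|\sum_{j\ge1}8^{-j}\le\tfrac12|p(x)|.$$

Thus $|p(x)|\le2|p(t)|$, and $M=W(x)\le6W(t)\le6$. ∎

All our lower bounds come from one family of sets.

**Definition 2.5.** Let either $\delta=0$ and $0<\varepsilon\le1$, or $\delta=\varepsilon=1/R$ with $R\in\mathbb N$. The *test set* is

$$Y(\varepsilon,\delta)=\{y\in(G_\delta\cap[-1,1])^m:\ \min_i y_i\le-\varepsilon\ \text{ or }\ y\le0\}.$$

**Lemma 2.6.** *There are absolute constants $c_0\in(0,1/2]$ and $C$ with the following property. Let $d\ge1$ and $d\delta\le c_0$. Let $A$ be a polynomial of degree at most $d$ which is nonnegative and nonincreasing on $Y=Y(\varepsilon,\delta)$, with $A(0)=0$ and $A(-\varepsilon\mathbf 1)=1$. Then*

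$$d^2\varepsilon\ge c_0\qquad\text{and}\qquad m\le C\kappa\,(d\sqrt\varepsilon+d^2\delta)^2e^{d\theta(\varepsilon)}.\tag{6}$$

*Proof.* 1° *Reduction to a derivative.* Fix the $i$th coordinate at $-\varepsilon$ and give all other coordinates a common value $t$. For $t\in G_\delta\cap[0,1]$ this point lies in $Y$, and the value of $A$ there is between $0$ and $A(-\varepsilon e_i)$. At $t=-\varepsilon$ the value is $1$. By (3),

$$1\le\kappa e^{d\theta(\varepsilon)}A(-\varepsilon e_i)\qquad(i=1,\dots,m).\tag{7}$$

Writing $|\xi|=\sum_i\xi_i$, define

$$Q(z,\tau)=\sum_{\xi\in\{0,1\}^m}\tau^{|\xi|}(1-\tau)^{m-|\xi|}A(z\xi),\qquad q(\tau)=Q(-\varepsilon,\tau).$$

Then $0\le q\le1$ on $[0,1]$, $q(1)=1$ and $q'(0)=\sum_iA(-\varepsilon e_i)$. In view of (7), it remains to prove

$$d^2\varepsilon\ge c\qquad\text{and}\qquad q'(0)\le C(d\sqrt\varepsilon+d^2\delta)^2.\tag{8}$$

A monomial of $A$ of degree $j$ involving $k$ distinct variables contributes a multiple of $z^j\tau^k$ to $Q$, and $k\le j$. Hence

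$$Q(z,\tau)=\sum_{j=1}^dz^jq_j(\tau),\qquad\deg q_j\le j.\tag{9}$$

In particular, $q'(0)\le2d^2$ by Markov's inequality. This proves (8) for $\varepsilon>1/32$.

From now on let $\varepsilon\le1/32$, and put

$$r=\max\Big\{8\varepsilon,\ \frac1{4d^2},\ (Bd\delta)^2\Big\},\qquad w=d\sqrt r .$$

The absolute constant $B\ge1440$ will be fixed in 4°. We take $c_0\le1/(2B)$, so that $r\le1/4$. Since $w\ge1/2$ and $d^2\delta\le w$, we have $\kappa\le e^{Cw}$ with $C$ independent of $B$.

2° *Growth on $Y$.* Let $s\in G_\delta\cap[\varepsilon,1]$. The polynomial $t\mapsto A(-\varepsilon,t,\dots,t)$ has values in $[0,1]$ on $G_\delta\cap[0,1]$. By (3),

$$A(-\varepsilon,-s,\dots,-s)\le\kappa e^{2d\sqrt s}.$$

For $t\in G_\delta\cap[0,1]$, the point $(t,-s,\dots,-s)$ belongs to $Y$ because $m\ge2$. The value of $A$ there lies between $0$ and $A(-\varepsilon,-s,\dots,-s)$. A second use of (3) gives $A(-s\mathbf 1)\le\kappa^2e^{4d\sqrt s}$. By monotonicity,

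$$0\le A(y)\le\kappa^2\exp\big(4d\sqrt{\max\{\varepsilon,\|y\|\}}\,\big)\qquad(y\in Y).\tag{10}$$

3° *Growth off $Y$.* Let $y\in G_\delta^m$ with $\|y\|\le1/8$. Put $s=\max\{\varepsilon,\|y\|\}$ and $\rho=\max\{r,2s\}\le1/4$. If $t\in G_\delta$ and $\rho\le|t|\le1/2$, then $y+t(e_1-e_2)$ has norm at most $3|t|/2\le1$, and one of its first two coordinates is at most $s-|t|\le-\varepsilon$. So this point is in $Y$, and (10) gives

$$|A(y+t(e_1-e_2))|\le\kappa^2e^{5d\sqrt{|t|}}.$$

Since $B\ge1440$, Lemma 2.4 applies with $b=5d$. It yields $|A(y)|\le6\kappa^2e^{240d\sqrt\rho}$. As $\rho\le2(r+\|y\|)$, we obtain

$$|A(y)|\le\exp\big(C_1d\sqrt{r+\|y\|}\,\big)\qquad(y\in G_\delta^m,\ \|y\|\le1/8),\tag{11}$$

where $C_1\ge1$ is absolute and does not depend on $B$.

4° *Decay of the terms in* (9). Let $\tau\in[0,1]$, $t\in G_{4\delta}$ and $r\le|t|\le1/2$. The number $Q(t/4,\tau)$ is an average of values covered by (11), so

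$$|Q(t/4,\tau)|\le e^{2C_1d\sqrt{|t|}}.$$

Fix $B=2304C_1$. Then Lemma 2.4 applies with $b=2C_1d$, $\rho=r$ and spacing $4\delta$. Consequently, $|Q(z,\tau)|\le e^{C_2w}$ for complex $|z|\le r/4$, with $C_2$ absolute. Put $p_j=(-\varepsilon)^jq_j$ and $\lambda=4\varepsilon/r\le1/2$. By Cauchy's estimates,

$$q=\sum_{j=1}^dp_j,\qquad\deg p_j\le j,\qquad|p_j|\le e^{C_2w}\lambda^j\ \text{ on }[0,1].\tag{12}$$

5° *Proof of* (8). If $d^2\varepsilon\le1/(2B)$, then $r=1/(4d^2)$, because $\delta\le\varepsilon$. In this case $w=1/2$ and $\lambda=16d^2\varepsilon$, so (12) gives

$$1=q(1)\le32e^{C_2/2}d^2\varepsilon .$$

Hence $d^2\varepsilon\ge c$ in all cases. It follows that $w\le C(d\sqrt\varepsilon+d^2\delta)$.

Choose a positive integer $J\le Cw$ with $e^{C_2w}\sum_{j>J}2j^22^{-j}\le1$. By (12) and Markov's inequality, $\sum_{j>J}p_j$ and its derivative are bounded by $1$ on $[0,1]$. Thus $\sum_{j\le J}p_j$ is bounded there by $2$, and it has degree at most $J$. Markov's inequality now gives $q'(0)\le4J^2+1\le Cw^2$. This proves (8), and (6) follows after decreasing $c_0$ if necessary. ∎

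## 3. The main results

We first determine the degree required for real-valued criteria.

**Theorem 3.1.** *There are absolute constants $c,C>0$ such that, for all $m\ge2$ and $0<\varepsilon\le1$,*

$$\max\{c,\ \log m-2\log\log3m-C\}\ \le\ \theta(\varepsilon)\,d(m,\varepsilon)\ \le\ \log m+3\log\log3m+C,\tag{13}$$

*where $\theta(\varepsilon)=\operatorname{arcosh}(1+2\varepsilon)$. In particular, $d(m,\varepsilon)$ lies between two positive absolute multiples of $\varepsilon^{-1/2}\log m$.*

*The upper bound is achieved by*

$$\varphi(y)=\sum_{i=1}^mf(y_i-g_i(v)),\tag{14}$$

*where $v$ is as in* (2) *and $f$ is a polynomial, strictly increasing on $\mathbb R$, which depends only on $m$ and $\varepsilon$.*

*Proof.* 1° *The upper bound.* Put $\beta=\theta(\varepsilon)/2$, so that $\sinh\beta=\sqrt\varepsilon\le2\beta\le2$. For odd $N$ with $u:=N\beta\ge2$, let

$$f(s)=\int_0^sS_N(t)^4\,dt .$$

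This polynomial is strictly increasing and has degree $2N-1$. By (4),

$$f(1)\le\int_0^\infty\min\{N^4,t^{-2}\}\,dt=2N^2 .$$

Substitute $t=-\sinh^2\gamma$ and keep only the range $\beta-1/N\le\gamma\le\beta$. This gives

$$-f(-\varepsilon)=\int_0^\beta\frac{2\cosh\gamma\,\sinh^4N\gamma}{\sinh^3\gamma}\,d\gamma\ \ge\ \frac{2\sinh^4(u-1)}{N(2\beta)^3}.$$

Therefore $-f(-\varepsilon)/f(1)\ge c\,e^{4u}u^{-3}$.

Take the least odd $N$ with $4N\beta\ge U:=\log m+3\log\log3m+C_3$. If the absolute constant $C_3$ is large enough, then $u\ge2$ and $-f(-\varepsilon)\ge mf(1)$. Moreover,

$$\theta(\varepsilon)\deg f\le4N\beta\le U+8 .$$

Now let a problem satisfy (2), and define $\varphi$ by (14). The function $\varphi\circ g$ is upper semicontinuous. For $x\in\Omega\setminus V$,

$$\varphi(g(x))\le f(-\varepsilon)+(m-1)f(1)<0=\varphi(g(v)).$$

So (1) holds with $t=1$, and $\varphi$ is a certificate.

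2° *The lower bound.* Take

$$\Omega=Y(\varepsilon,0),\qquad V=[-\varepsilon,0]^m,\qquad g(y)=y.\tag{15}$$

This problem has margin $\varepsilon$, with $v=0$. Let $\varphi$ be a polynomial certificate of degree $d$. Theorem 2.1 and monotonicity give $\varphi\le\varphi(0)$ on $\Omega$, while $\varphi(-\varepsilon\mathbf 1)<\varphi(0)$. Hence Lemma 2.6 applies, with $\delta=0$ and $\kappa=1$, to

$$A(y)=\frac{\varphi(0)-\varphi(y)}{\varphi(0)-\varphi(-\varepsilon\mathbf 1)}.\tag{16}$$

Put $a=d\theta(\varepsilon)\ge d\sqrt\varepsilon$. By (6), $a\ge c$ and $m\le Ca^2e^a$. If $a\le\log m$, the latter inequality gives $\log m\le a+2\log\log3m+C$. If $a>\log m$, the same conclusion is immediate. ∎

For integer-valued criteria no margin has to be assumed, and we obtain an equivalence.

**Theorem 3.2.** *There are absolute constants $c,C>0$ such that the following holds for all integers $m,n\ge2$, with $D=\min\{n,\sqrt{n\log m}\}$.*

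(i) *Let $(\Omega,V,g)$ be a problem with $g(\Omega)\subseteq\{0,\dots,n\}^m$. Then $V$ contains a P-maximum if and only if there is a polynomial certificate of degree at most $CD$ which is strictly increasing in each variable on $\mathbb Z^m$.*

(ii) *There is such a problem in which $V$ contains a P-maximum and every polynomial certificate has degree at least $cD$.*

*Proof.* (i) Given such a certificate $\varphi$, Theorem 2.1 provides a maximizer of $\varphi\circ g$ in $V$. It is a P-maximum because $\varphi$ is strictly increasing in each variable.

For the converse, we construct a polynomial $p$ with

$$\deg p\le CD,\qquad p(0)=1,\qquad\sum_{k=1}^np(k)^2\le1/m.\tag{17}$$

Put $\ell=\lceil\log m\rceil$. If $\ell\ge n$, take $p(t)=\prod_{j=1}^n(1-t/j)$. If $\ell<n$, let $N$ be the least odd integer with $N\ge3\sqrt{n/\ell}$, and take

$$p(t)=\Big(\frac{S_N(t/n)}N\Big)^{2\ell+2}\prod_{j=1}^\ell\Big(1-\frac tj\Big).$$

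Then $p(0)=1$, $p(1)=\dots=p(\ell)=0$ and $\deg p\le(\ell+1)N\le10\sqrt{n\ell}$. For $\ell<k\le n$, (4) and $\ell!\ge(\ell/3)^\ell$ give

$$|p(k)|\le\Big(\frac\ell{9k}\Big)^{\ell+1}\Big(\frac{3k}\ell\Big)^\ell\le3^{-\ell}\,\frac\ell k .$$

So the sum in (17) is at most $\ell\,9^{-\ell}\le3^{-\ell}\le1/m$.

Let $f$ be the polynomial of degree $2\deg p+1$ determined by

$$f(0)=0,\qquad f(t)-f(t-1)=p(t)^2+\frac1{m^2n}.$$

It is strictly increasing on $\mathbb Z$. Also $f(-1)<-1$ and $f(n)\le m^{-1}+m^{-2}$, whence $f(-1)+(m-1)f(n)<0$.

Let $v\in V$ be a P-maximum and define $\varphi$ by (14). For each $x\in\Omega$, either $g(x)=g(v)$, or $g_i(x)\le g_i(v)-1$ for some $i$. In both cases $\varphi(g(x))\le\varphi(g(v))$, so (1) holds with $t=1$. Since the components of $g$ are integer-valued and upper semicontinuous, $g\le g(x)$ near every $x\in\Omega$. Thus $\varphi\circ g$ is upper semicontinuous.

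(ii) Put $R=\lfloor n/2\rfloor$ and $\varepsilon=\delta=1/R$. Take $\Omega=Y(\varepsilon,\delta)$, $V=\{0\}$ and $g(y)=R(y+\mathbf 1)$. The point $0$ is a P-maximum.

Let $\varphi$ be a polynomial certificate of degree $d$. If $d>c_0R$, we are done. Otherwise, define $A$ by (16) with $\varphi\circ g$ in place of $\varphi$. As before, Lemma 2.6 applies. With $a=d^2/R$, it gives $a\ge c_0$ and

$$m\le Ce^{C_0a}(\sqrt a+a)^2e^{2\sqrt a}\le e^{Ca}.$$

Hence $d\ge c\sqrt{R\log m}$. ∎

Next consider other orderings. Let $K$ be a closed convex cone in a $k$-dimensional space $Z$, and fix $u\in K^0$. Let $\Lambda$ be the compact convex set of functionals $\lambda$ which are nonnegative on $K$ and satisfy $\lambda(u)=1$. For continuous $g:\Omega\to Z$, define certificates using $K$, and define the margin by (2) with the members of $\Lambda$ in place of the coordinates. Denote the resulting worst-case degree by $d_K(\varepsilon)$.

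**Corollary 3.3.** *If $K$ is neither $Z$ nor a half-space, then for $0<\varepsilon\le1$,*

$$c\,\varepsilon^{-1/2}\le d_K(\varepsilon)\le Ck\,\varepsilon^{-1/2}\log(5/\varepsilon).$$

*If $K$ is the cone of positive semidefinite real symmetric $m\times m$ matrices and $u$ is the identity, then $d_K(\varepsilon)$ satisfies both bounds in* (13).

*Proof.* The set $\Lambda$ has at least two points, so there is $z\in Z$ with $\{\lambda(z):\lambda\in\Lambda\}=[0,1]$. For $y\in\mathbb R^2$, the values of $\lambda\in\Lambda$ at $y_1z+y_2(u-z)$ fill the interval between $y_1$ and $y_2$. This linear map therefore preserves the order, the strict order and the margin. Composing it with problem (15) for $m=2$ gives the lower bound.

For the upper bound, use the norm on the span of $\Lambda$ dual to the seminorm $\max_{\lambda\in\Lambda}|\lambda(\cdot)|$. By the usual volume estimate, $\Lambda$ has an $\varepsilon/2$-net $\lambda_1,\dots,\lambda_M\in\Lambda$ with $2\le M\le(5/\varepsilon)^k$. The criteria $\lambda_j\circ g$ have margin $\varepsilon/2$, and each $\lambda_j$ is positive on $K^0$. Theorem 3.1 provides the certificate.

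For matrices, replace (14) by $\varphi(y)=\operatorname{tr}f(y-g(v))$. This is a polynomial of degree $\deg f$. It is the sum of the values of $f$ at the eigenvalues of $y-g(v)$, and these are monotone in $y$. So part 1° of the proof of Theorem 3.1 applies. The lower bound follows by realizing (15) with diagonal matrices. ∎

**Remark 3.4.** Monotonicity has an exponential cost in degree. Consider two blocks of $2R$ binary variables. Let $P$ be a polynomial which is positive when both block sums are at least $R$, and negative otherwise. Such polynomials exist with degree $O(\log R)$ by [2], and this order is optimal by [17].

Suppose in addition that $P$ is nondecreasing in every binary variable. Averaging over permutations within the blocks gives a nondecreasing polynomial of the two block sums, of no larger degree (cf. [14]). After centering and normalization as in (16), it satisfies the order assumptions of Lemma 2.6 with $\varepsilon=\delta=1/R$. Hence $\deg P\ge c\sqrt R$. The construction in Theorem 3.2, increased by a small constant, attains this order.

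We return to $K=\mathbb R^m_+$. The first example shows that the dominated part of the test set is essential for the lower bound.

**Example 3.5.** Suppose that (2) holds with $g(v)=0$, and that also $g(\Omega)\subseteq[-\varepsilon,1]^m$. The polynomial $\prod_i(y_i+\varepsilon)$ has the required monotonicity on this box. It is positive at $0$ and vanishes on $g(\Omega\setminus V)$. It is therefore a certificate of degree $m$, however small $\varepsilon$ is.

Without a margin, passing from polynomials to analytic functions does not restore necessity. Recall that the *contingent cone* of $Y\subseteq\mathbb R^m$ at $0\in Y$ consists of all limits of sequences $y_k/t_k$ with $y_k\in Y$ and $t_k\downarrow0$.

**Proposition 3.6.** *Let $\varphi$ be $C^\infty$ and nondecreasing in each variable near $0\in Y\subseteq\mathbb R^m$. Suppose that $0$ is a local maximum of $\varphi$ on $Y$, and that the contingent cone $T$ of $Y$ at $0$ satisfies one of the following conditions:*

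(i) *there are $a,b\in T$ with $a+b\in K^0$;*

(ii) *for some $L\ge9m^2$, the cone $T$ contains $Le_i-\mathbf 1$ for every $i$.*

*Then all derivatives of $\varphi$ of positive order vanish at $0$. In particular, $\varphi$ cannot be both real-analytic and nonconstant near $0$.*

*Proof.* Otherwise, let $P$ be the first nonzero homogeneous Taylor term of $\varphi-\varphi(0)$, and let $N\ge1$ be its degree. It is the locally uniform limit of $t^{-N}(\varphi(ty)-\varphi(0))$ as $t\downarrow0$. Hence $P$ is nondecreasing on $\mathbb R^m$ and $P\le0$ on $T$. Some partial derivative of $P$ is a nonzero nonnegative form, so $N$ is odd.

In case (i), $P(-a)\ge0\ge P(b)$. By monotonicity, $P$ vanishes on the box with corners $-a$ and $b$. This box has nonempty interior, a contradiction.

In case (ii), let $y\in\{-1,-2\}^m$ with $y_i=-1$. For $0\le t\le1$ we have $y\le y+tLe_i\le Le_i-\mathbf 1$, so $P(y)\le P(y+tLe_i)\le0$. By (3) with $\delta=0$ and $s=1/L$,

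$$|P(y-e_i)|\le e^{2N/(3m)}|P(y)|.$$

Passing from $-\mathbf 1$ to $-2\cdot\mathbf 1$ in $m$ such steps gives

$$2^N|P(-\mathbf 1)|\le e^{2N/3}|P(-\mathbf 1)|.$$

Since $e^{2/3}<2$, we get $P(-\mathbf 1)=0$, and then $P(\mathbf 1)=0$. Thus $P$ vanishes on $[-1,1]^m$, again a contradiction. ∎

**Example 3.7.** Let $\Omega=[-1,1]$ and $V=\{0\}$. Put $g(x)=(2x,-x)$ for $x\ge0$ and $g(x)=(x,-2x)$ for $x\le0$. The point $0$ is a P-maximum, and the tangent directions $(2,-1)$ and $(-1,2)$ add up to $(1,1)$. By Theorem 2.1 and Proposition 3.6, no certificate is real-analytic, nondecreasing and nonconstant near $g(0)$.

**Example 3.8.** Two directions cannot be replaced by three in Proposition 3.6(i). Let $Y\subset\mathbb R^3$ consist of the segments joining $0$ to the three permutations of $(5,-2,-2)$. These vectors add up to $\mathbf 1$. Hence no nondecreasing function with nonzero gradient at $0$ has a maximum on $Y$ there. Nevertheless, the increasing polynomial $\sum_{i<j}(y_i+y_j)^3$ is homogeneous and equals $-10$ at the three endpoints, so $0$ is its unique maximizer on $Y$.
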